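\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ES}{\textsc{ExpSpace}}
\newcommand{\cl}{\mathrm{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf A Short Proof that Secret Protection in Labeled Petri Nets\\ is ExpSpace-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The secret protection problem (SPP) asks for a cheapest set of events to protect so that no run reaches a secret without collecting enough clearance. Haar, Masopust, and Ve\v{c}e\v{r}a proved that SPP for labeled Petri nets is solvable in exponential space, and that its decision version is \ES-complete, when each protected event counts either at every occurrence or only once. We give one short proof for all these variants. Deleting transitions from a run cannot increase its clearance, and so Rackoff's induction, carried out by deletions alone, bounds the length of a shortest violation of any policy. The upper bound needs neither a path logic nor auxiliary places or transitions. Every fact about Petri nets that we use is proved in the paper.
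\end{abstract}

\section{Introduction}
Security checks keep intruders away from the sensitive parts of a system, but each check has a price. The \emph{secret protection problem} (SPP) asks which events should carry a check so that every run that reaches a secret collects a prescribed amount of clearance, at the least total cost.

The problem originates in the work of Matsui and Cai~\cite{MatsuiC19} on finite automata. Ma and Cai~\cite{MaC22} solved it in polynomial time for uniquely labeled transitions and unit clearances. For general automata, the complexity depends on how events are counted. The decision version is NP-complete in the \emph{Parikh} variant, where every occurrence of a protected event counts, and $\Sigma_2^P$-complete in the \emph{indicator} variant, where only the first one does~\cite{MV2025}.

Haar, Masopust, and Ve\v{c}e\v{r}a~\cite{HMV2025} carried the problem over to labeled Petri nets. They showed that both variants, as well as their mixtures, are solvable in exponential space and have \ES-complete decision versions. Their upper bound records the clearance inside the net. This takes a counter place and, for the indicator variant, two more places per protectable event and a copy of each of its transitions. A violation then requires the counter to be \emph{small}, which is not a coverability condition. They express it in the increasing fragment of Yen's path logic~\cite{Yen92} and invoke the theorem of Atig and Habermehl~\cite{AH11} on that fragment.

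In this paper, we keep the clearance out of the net. The argument rests on a property shared by all the variants: a subsequence of a run collects no more clearance than the run itself. One induction on the number of places (Lemma~\ref{lem:short}) shows that every nonempty run contains a run of doubly exponential length with the same last transition. An invalid policy therefore has a short violation, which can be guessed in exponential space. This replaces both net constructions and the theorem on path logic.

The tools are not new. The induction is Rackoff's~\cite{Rackoff78}, and its version for subsequences was proved by Atig, Meyer, Muskalla, and Saivasan~\cite[Proposition~3]{AMMS17} to compute upward closures of languages. Our formulation keeps the last transition instead of covering a target, and deletes places instead of allowing negative token counts. For automata, short violations are used in~\cite[Proposition~1]{MV2025}. Our contribution is the observation that the subsequence lemma gives all the upper bounds of~\cite{HMV2025} at once.

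For hardness, we use a variant of the reduction in~\cite{HMV2025}, which starts from Lipton's lower bound~\cite{Lipton76}. That bound is only cited there; the Appendix gives a short proof of it. As a result, we rely only on two classical facts about Turing machines: Savitch's theorem and the simulation by counter machines.

\section{Preliminaries}
We write $\mathbb N=\{0,1,\dots\}$. For a string $w$, we write $|w|$ for its length and $|w|_a$ for the number of times the letter $a$ appears in it. A \emph{subsequence} of $w$ is obtained by deleting any letters, not necessarily adjacent ones.

The class \ES{} consists of the problems decidable deterministically in space $2^{n^{O(1)}}$; it is closed under complement. By Savitch's theorem~\cite{Savitch70}, a problem solvable nondeterministically in space $S\ge n$ is solvable deterministically in space $O(S^2)$. Hardness refers to polynomial-time many-one reductions.

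\subsection{Labeled Petri nets}
A \emph{Petri net} has a finite set $P$ of places, a finite set $T$ of transitions, and arc weights $\mathcal F\colon (P\times T)\cup(T\times P)\to\mathbb N$. A \emph{marking} is a vector $M\in\mathbb N^P$ of token counts; it \emph{marks} $p$ if $M(p)>0$. A transition $t$ can \emph{fire} at $M$ if $M(p)\ge\mathcal F(p,t)$ for all $p$. It then takes $\mathcal F(p,t)$ tokens from each place $p$ and puts $\mathcal F(t,p)$ tokens into it. A \emph{run from $M$} is a sequence of transitions that can fire one after another starting at $M$. We allow $P=\emptyset$, in which case every sequence is a run.

A \emph{labeled Petri net} has, in addition, a finite alphabet $\Sigma$ of events and a labeling $\lambda\colon T\to\Sigma$, which is applied to sequences letter by letter.

\section{Secret Protection Problem}
We use the model of~\cite{HMV2025}. An instance consists of
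\begin{itemize}
\item a labeled Petri net with an initial marking $M$;
\item a \emph{security requirement} $\ell\colon P\to\mathbb N$ that is zero on the places marked by $M$;
\item a set $\Sigma_p\subseteq\Sigma$ of \emph{protectable} events; and
\item for each $a\in\Sigma_p$, a \emph{clearance} $\gamma(a)\in\mathbb N$, a \emph{cost} $c(a)\ge0$, and a counting function $\chi_a$, which is either the \emph{Parikh function} $\chi_a(w)=|w|_a$ or the \emph{indicator function} $\chi_a(w)=\min\{1,|w|_a\}$.
\end{itemize}
Numbers are written in binary, and costs are given as fractions.

A \emph{policy} is a set $\mathcal P\subseteq\Sigma_p$, and its cost is $\sum_{a\in\mathcal P}c(a)$. Under $\mathcal P$, a sequence $\sigma\in T^*$ collects the clearance
\[
  \cl_{\mathcal P}(\sigma)=\sum_{a\in\mathcal P}\gamma(a)\,\chi_a(\lambda(\sigma))\,.
\]
A \emph{violation} of $\mathcal P$ is a run $\sigma$ from $M$ whose final marking marks a place $p$ with $\cl_{\mathcal P}(\sigma)<\ell(p)$. A policy without violations is \emph{valid}.

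\begin{definition}
The problem $\Pi$-SPP is to find a valid policy of minimum cost, or to report that no policy is valid. Its \emph{budget-constrained} version BC-$\Pi$-SPP is to decide, given also $W\in\mathbb N$, whether some valid policy costs at most $W$.
\end{definition}

\emph{Parikh-SPP} and \emph{Indicator-SPP} are the special cases in which all counting functions are of the respective kind. The \emph{uniform} version of each problem is the special case in which $\gamma(a)=1$ for all $a\in\Sigma_p$.

Both counting functions are nondecreasing in $|w|_a$. Hence
\begin{equation}\label{eq:mono}
  \cl_{\mathcal P}(\tau)\le\cl_{\mathcal P}(\sigma)
  \quad\text{if $\tau$ is a subsequence of $\sigma$.}
\end{equation}

\section{Parikh-SPP and Indicator-SPP}
We treat the two variants and their mixtures together. We begin with the lemma on subsequences, which involves no labels and no policy.

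\begin{lemma}[after~\cite{Rackoff78,AMMS17}]\label{lem:short}
Consider a Petri net with $m$ places and arc weights at most $k$, where $k\ge1$. Every nonempty run from any marking $M$ has a subsequence that is a run from $M$, ends with the same transition, and has length at most
\[
  L_m=(k+1)^{(m+1)!}\,.
\]
\end{lemma}
\begin{proof}
We use induction on $m$. If $m=0$, the last transition alone is such a subsequence.

Let $m\ge1$ and $L=L_{m-1}$. Among the subsequences that are runs from $M$ and end with the same transition, choose a shortest one,
\[
  M=M_0\xrightarrow{t_1}M_1\xrightarrow{t_2}\cdots\xrightarrow{t_r}M_r\,.
\]
The markings $M_0,\dots,M_{r-1}$ are distinct, because otherwise we could delete the transitions between two equal ones. If $r\le(kL)^m$, inequality~\eqref{eq:rec} below holds, so assume that $r>(kL)^m$.

Only $(kL)^m$ markings have fewer than $kL$ tokens in every place. Hence $M_i(q)\ge kL$ for some $i\le(kL)^m$ and some place $q$. Delete $q$ from the net and apply the induction hypothesis to the nonempty run $t_{i+1}\cdots t_r$ from $M_i$. We obtain a subsequence $\tau$ that ends with $t_r$, has length at most $L$, and is a run from $M_i$ when $q$ is ignored. The transitions of $\tau$ take at most $kL\le M_i(q)$ tokens from $q$ in total, so $\tau$ is a run from $M_i$ in the whole net as well. Thus $t_1\cdots t_i\tau$ is one of the subsequences we chose from, and minimality gives
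\begin{equation}\label{eq:rec}
  r\le(kL)^m+L\,.
\end{equation}
Since $m\le m!$, the right-hand side is at most
\[
  \bigl((k+1)L\bigr)^m=(k+1)^{m+m\cdot m!}\le L_m\,,
\]
as required.
\end{proof}

The upper bound follows by applying the lemma to a violation.

\begin{theorem}\label{thm:upper}
For labeled Petri nets, $\Pi$-SPP is solvable in exponential space. In particular, so are Parikh-SPP, Indicator-SPP, and the uniform versions of all three problems.
\end{theorem}
\begin{proof}
Consider an instance of size $n$. It has $m\le n$ places, and its integers are at most $k=2^n$. Let $\sigma$ be a shortest violation of a policy $\mathcal P$, and let $p$ be a place that is marked after $\sigma$ and has $\cl_{\mathcal P}(\sigma)<\ell(p)$.

Since $\ell(p)>0$, the place $p$ is initially empty, and so $\sigma$ is nonempty. Its last transition puts a token into $p$, for otherwise deleting that transition would leave a shorter violation by~\eqref{eq:mono}. The subsequence given by Lemma~\ref{lem:short} ends with the same transition, so it also marks $p$, and by~\eqref{eq:mono} it is a violation. Therefore $|\sigma|\le L_m$.

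To detect that $\mathcal P$ is invalid, it thus suffices to guess a run of at most $L_m$ transitions, one transition at a time. We store only the current marking, the number of steps, and the number of occurrences of each event. From these we compute the clearance and check for a violation. All the numbers involved are at most $k(L_m+1)$, so the space used is $n^{O(1)}(m+1)!$. By Savitch's theorem, validity is decidable deterministically in the square of this space, which is $2^{O(n\log n)}$.

Finally, we test the policies one by one, reusing the space, and keep a cheapest valid one.
\end{proof}

For hardness, we need Lipton's bound in the following form, which is proved in the Appendix.

\begin{lemma}[Lipton~\cite{Lipton76}]\label{lem:lipton}
Given a Petri net, a marking $M$, and a place $f$, it is \ES-hard to decide whether some run from $M$ marks $f$.
\end{lemma}

\begin{theorem}\label{thm:complete}
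For labeled Petri nets, BC-$\Pi$-SPP, BC-Parikh-SPP, BC-Indicator-SPP, and their uniform versions are \ES-complete. This remains true if, simultaneously, all transitions have distinct labels, only one event is protectable, and the single transition carrying it fires at most once in any run.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{thm:upper} by comparing the minimum cost with $W$.

For hardness, take a net, $M$, and $f$ as in Lemma~\ref{lem:lipton}. Add a place $q$ with one token, an empty place $s$, and a transition $t$ that takes one token from each of $f$ and $q$ and puts one into $s$. Because of $q$, it fires at most once. Label every transition by itself, and set
\[
  \Sigma_p=\{t\},\quad \gamma(t)=c(t)=\ell(s)=1,\quad W=0,
\]
with $\ell=0$ on all other places. Only the empty policy is within the budget. It gives every run clearance zero, whichever counting function is used. Hence it is valid if and only if no run marks $s$, that is, if and only if no run of the original net marks $f$. Since \ES{} is closed under complement, hardness follows.
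\end{proof}

\section{Discussion and Conclusion}
Theorems~\ref{thm:upper} and~\ref{thm:complete} contain all the complexity results of~\cite{HMV2025}, including those for mixed counting and for restricted instances. That paper also transforms general instances into uniform ones with the same optimal cost. We neither use nor reprove those transformations, since our upper bound covers general instances and our hard instances are uniform.

The argument gives slightly more. The space bound in Theorem~\ref{thm:upper} is polynomial when the number of places is fixed. Moreover, the bound on a shortest violation uses nothing about the counting functions except~\eqref{eq:mono}. For instance, the proof applies unchanged to $\chi_a(w)=\min\{r_a,|w|_a\}$ with $r_a$ given in binary, which models a check that grants clearance only the first $r_a$ times it is passed.

\section*{Appendix: Proof of Lemma~\ref{lem:lipton}}
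The simulation of zero tests below is Lipton's~\cite{Lipton76}, the use of procedures follows Esparza~\cite{Esparza98}, and the squaring step is adapted from Mayr and Meyer~\cite{MM82}.

A \emph{counter machine} is a finite graph with an initial and a final node, in which each edge increments a counter, decrements a positive counter, or tests a counter for zero. Let $B_i=2^{2^i}$. Given such a machine and a number $h$ in unary, it is \ES-hard to decide whether the machine, started with zero counters, can reach its final node with no counter ever exceeding $B_h$. This is the classical simulation of a Turing machine with space $S$ by counters bounded by $2^{O(S)}$~\cite{FMR68}; see also~\cite{MM82}. We reduce from this problem.

\textbf{Step 1: Programs as nets.}
A \emph{program} is a finite set of procedures that share counters ranging over $\mathbb N$. A procedure is a finite graph with an entry node and an exit node. Each edge either calls a procedure or adds constants to counters, blocking if a result would be negative. There are no zero tests and no recursion. Execution starts at the entry of a main procedure, with zero counters.

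The net of a program has a place for each counter, each node, and each call edge. An update edge from $u$ to $v$ becomes a transition that moves a token from $u$ to $v$ and performs the update. An edge $e$ from $u$ to $v$ that calls $Q$ becomes two transitions. The first takes a token from $u$ and marks both $e$ and the entry of $Q$. The second takes a token from both $e$ and the exit of $Q$ and marks $v$. Initially there is a single token, in the entry of the main procedure.

At every moment, exactly one node is marked, and the marked call edges are the pending calls. Without recursion, at most one of them calls $Q$, so $Q$ can return only to its caller. Hence the net follows the program step by step.

\textbf{Step 2: Adding and subtracting $B_i$.}
We use the counters of the machine, a partner $\bar z$ for each machine counter $z$, and auxiliary counters $x_i,y_i$ for $0\le i<h$. For each $i\le h$, each sign, and each counter $z$ other than the $x_j,y_j$ with $j<i$, we define a procedure $A_i^{\pm}(z)$:
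\begin{align*}
  A_0^{\pm}(z)\colon\ \ & z:=z\pm2\\[2pt]
  A_{i+1}^{\pm}(z)\colon\ \ & A_i^{+}(x_i);\\
  & \textbf{loop}\ \{\,x_i:=x_i-1;\ y_i:=y_i+1;\ A_i^{\pm}(z)\,\};\\
  & A_i^{-}(y_i)
\end{align*}
The loop may be repeated any number of times.

Suppose that $A_i^{\pm}(z)$ is called with $x_j=y_j=0$ for all $j<i$. We claim that it can return if and only if $z\pm B_i\ge0$, and that whenever it returns, its only effect is $z:=z\pm B_i$.

This is clear for $i=0$. Assume it for $i$, and let $A_{i+1}^{\pm}(z)$ return after $r$ rounds of the loop. The hypothesis applies to each inner call in turn, so at the end
\[
  x_i=B_i-r\quad\text{and}\quad y_i=r-B_i\,.
\]
Neither is negative, so $r=B_i$. Thus $x_i=y_i=0$ again, and $z$ has changed by $\pm B_i^2=\pm B_{i+1}$. Conversely, if $z\pm B_{i+1}\ge0$, then with $r=B_i$ every update and every inner call can be completed. This proves the claim.

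\textbf{Step 3: Zero tests.}
The main procedure first calls $A_h^{+}(\bar z)$ for each machine counter $z$. It then follows the graph of the machine, with two changes. Every update $z:=z\pm1$ is accompanied by $\bar z:=\bar z\mp1$, and every test of $z$ for zero is replaced by
\[
  A_h^{-}(\bar z);\ A_h^{+}(\bar z)\,.
\]
By Step~2, between simulated instructions the auxiliary counters are zero and $z+\bar z=B_h$. So an update is possible exactly when it keeps $z$ between $0$ and $B_h$. A test can be completed exactly when $\bar z\ge B_h$, that is, when $z=0$, and it leaves all counters unchanged.

Hence the place $f$ of the final node can be marked if and only if the machine can reach that node with counters bounded by $B_h$. For a machine with $d$ counters, there are at most $4(h+1)(d+h)$ procedures $A_i^{\pm}(z)$, each with a bounded number of edges, so the net can be built in polynomial time.~$\hfill$\QED

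\end{document}
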